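\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip}
\usepackage[round]{natbib}

\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cost}{cost}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}

\title{A Dimension-Free Uniform Bound on the Operator Norm\\ of Heterogeneous Random Matrices and Its Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X(\beta)$ be an $N\times T$ matrix whose rows are independent sub-Gaussian processes indexed by a metric space $(\B,d)$. Serial dependence is unrestricted, and the covariance matrices may differ across rows and vary with $\beta$. We bound $\|X(\beta)\|$, simultaneously for all $\beta$, by a dimension-free quantity computed at that $\beta$ alone plus a multiple of Talagrand's functional $\gamma_2(\B,d)$. For Gaussian rows this gives
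$\E\sup_\beta\|X(\beta)\|\le C\big(\sup_\beta\E\|X(\beta)\|+\gamma_2(\B,d)\big)$.
The term $\sqrt{\max(N,T)}$ in the bound of Franguridi and Moon is thus replaced by one of the smallest possible order. The result follows from a two-sided inequality, which also locates all singular values of $X(\beta)$ uniformly in $\beta$. We apply it to operator norm minimization and to rank estimation in functional factor models.
\end{abstract}

\section{Introduction}

The size of the largest singular value is one of the basic questions of random matrix theory. For an $N\times T$ matrix $X$ with independent, centered entries of comparable size, the operator norm $\|X\|$ has order $\sqrt{\max(N,T)}$ under mild moment conditions; see \citet{Geman} and \citet{Latala}.

When the entries differ in size, the norm can be much smaller. \citet{BvH} bounded it by the row and column sums of the variances and a logarithmic term. Its exact order was found by \citet{LvHY} for independent Gaussian entries, and by \citet{Meller} for independent entries with regularly growing moments. \citet{CHZ} bounded $\|X'X-\E X'X\|$ for heteroskedastic independent entries, and \citet{KL} did so for iid rows. Correlated and heterogeneous rows are covered by \citet{BBvH} and \citet{BrvH}, with error terms that involve powers of the logarithm of the dimension. All of these results concern a single matrix.

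Estimation often involves a family of matrices $X(\beta)$, indexed by a metric space $(\B,d)$. \citet{FM} considered entries that are absolutely summable moving averages of independent sub-Gaussian processes, and proved that
\begin{equation}\label{E:FM}
\E\sup_{\beta\in\B}\|X(\beta)\|\le CK\Big(\sqrt{\max(N,T)}+\gamma_2(\B,d)\Big).
\end{equation}
Here $K$ bounds the scale of all innovations and of their increments, and $\gamma_2$ is Talagrand's functional. Uniformity has an additive price in \eqref{E:FM}, but the first term treats every entry as if it were the largest. Bounds for quadratic empirical processes \citep{MPT,Dirksen} likewise treat every row as the largest, and they leave the complexity of the set of pairs $(\beta,v)$, $v\in S^{T-1}$, to be computed. For a single row of the form $A_\beta\xi$, where $\xi$ has independent sub-Gaussian coordinates, a dimension-free uniform bound is due to \citet{KMR}.

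In this paper we show that the price of uniformity stays additive when the first term of \eqref{E:FM} is reduced to its pointwise value. Consider first independent centered Gaussian rows $x_i(\cdot)$, and put $d(\beta_1,\beta_2)=\max_i\|\Cov(x_i(\beta_1)-x_i(\beta_2))\|^{1/2}$. With no restriction on the covariances, we prove that
\begin{equation}\label{E:gauss}
\E\sup_{\beta\in\B}\|X(\beta)\|\le C\Big(\sup_{\beta\in\B}\E\|X(\beta)\|+\gamma_2(\B,d)\Big).
\end{equation}
Moreover, with probability at least $0.99$, the singular values $s_l$ satisfy, for all $\beta$ and $l$ at once,
\begin{equation}\label{E:intro_sv}
\Big|s_l(X(\beta))-s_l\big(\E X(\beta)'X(\beta)\big)^{1/2}\Big|\le C\Big(\E\max_i|x_i(\beta)|+\gamma_2(\B,d)\Big).
\end{equation}
Both follow from Theorem \ref{T:main}, which holds for sub-Gaussian rows. That theorem implies \eqref{E:FM}, and it also allows long memory.

The difficulty is that the covariance structure moves with $\beta$. Replacing it by an envelope that is valid for all $\beta$ can bring back $\sqrt{\max(N,T)}$. Nor does \eqref{E:gauss} follow from a general property of Gaussian processes, since it is false for dependent rows (Remark (iii) below). Our proof approximates a unit vector $v$ by a procedure that, at each scale, sees only the covariance matrices at the current approximation of $\beta$. The costs of the scales are summed by two telescoping arguments that tolerate these changing matrices.

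Several ingredients come from earlier work. The coding form of chaining is due to \citet{Maurer} and \citet{CR}. Approximating $v$ first in the largest row seminorm and then in an ellipsoid is an idea that builds on the ellipsoid theorem of \citet{Talagrand} and on \citet{vH}. For one matrix with independent entries, it appears in the preprint of \citet{BMM}, whose results we do not use. Our first approximation is a form of matching pursuit \citep{MZ}.

Section \ref{S:theory} develops the bound, Section \ref{S:app} revisits the two applications of \citet{FM}, and Section \ref{S:concl} concludes. Three proofs and the counterexample are in the appendix.

The letters $C$ and $c$ stand for positive absolute constants that may change from line to line. We write $|y|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. Metrics are allowed to be pseudometrics.

\section{Uniform bound on the operator norm}\label{S:theory}

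\subsection{Generic chaining bound}

For $p=1,2$ let $\|Y\|_{\psi_p}=\inf\{a>0:\E\exp(|Y/a|^p)\le2\}$. We use the following facts \citep[Sections 2.5--2.7]{Vershynin}. First, $\E Y^2\le\|Y\|_{\psi_2}^2$ and $\|YZ\|_{\psi_1}\le\|Y\|_{\psi_2}\|Z\|_{\psi_2}$. Second, independent centered variables satisfy
\begin{equation}\label{E:sum}
\Big\|\sum_iY_i\Big\|_{\psi_2}^2\le C\sum_i\|Y_i\|_{\psi_2}^2.
\end{equation}
Third,
\begin{equation}\label{E:mgf}
\log\E e^{\lambda(Y-\E Y)}\le C\lambda^2\|Y\|_{\psi_p}^2
\end{equation}
for all $\lambda$ if $p=2$, and for $|\lambda|\,\|Y\|_{\psi_1}\le c$ if $p=1$.

A sequence of nonempty sets $\B_n\subset\B$ is \emph{admissible} if $\B_0$ is a single point and $\B_n$ has at most $2^{2^n}$ points. Talagrand's functional is
\[
\gamma_2(\B,d)=\inf_{(\B_n)}\sup_{\beta\in\B}\sum_{n\ge0}2^{n/2}d(\beta,\B_n).
\]
Passing to a subset of $\B$ increases it by a factor of at most $2$, and it is at most $C$ times Dudley's entropy integral. The \emph{majorizing measure theorem} states that a centered Gaussian process $(Z_\beta)$ satisfies $\gamma_2(\B,d_Z)\le C\,\E\sup_\beta Z_\beta$, where $d_Z(\beta_1,\beta_2)=\|Z_{\beta_1}-Z_{\beta_2}\|_{L^2}$. See \citet{Talagrand} for these results.

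We need chains in which the amount of information used at each scale depends on the point being approximated. A \emph{code} on a set $\mathbf A$ assigns to each $\alpha\in\mathbf A$ an infinite nonrandom string of symbols, divided into finite nonempty \emph{rounds} $k=1,2,\dots$. The symbols preceding any position must determine:
\begin{itemize}
\item the round to which that position belongs;
\item a countable alphabet from which its symbol is taken;
\item a \emph{price} $\ell(a)$ for each letter $a$ of that alphabet, with $\sum_ae^{-\ell(a)}\le1$.
\end{itemize}
For example, an integer $n$ can be given the price $2\log(2+n^2)$, and we use this price unless another is specified. If $\ell_k(\alpha)$ is the total price of round $k$, we put
\[
\cost(\alpha)=\sum_{k\ge1}2^{-k}\ell_k(\alpha).
\]
An object that depends on $\alpha$ is \emph{known in round $k$} if it depends on $\alpha$ only through the symbols of rounds $1,\dots,k$. The object may be a random variable. Finally, let $\Lambda_k(W)=2^{-k}\log\E\cosh(2^kW)$. The usual union bound of generic chaining then takes the following form.

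\begin{theorem}[Chaining with codes]\label{T:chain}
Fix a code on $\mathbf A$, an integer $k_0\ge1$ and $z\ge0$. For $k\ge k_0$, let $W_k(\alpha)$ be random variables known in round $k$. With probability at least $1-e^{-z}/2$, for all $\alpha\in\mathbf A$,
\[
\sum_{k\ge k_0}|W_k(\alpha)|\le\sum_{k\ge k_0}\Lambda_k(W_k(\alpha))+2\cost(\alpha)+4+2^{1-k_0}z.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{A:chain}.
\end{proof}

\subsection{The main result}

Let $x_1(\beta),\dots,x_N(\beta)\in\R^T$ be the rows of $X(\beta)$. We work under three assumptions.

\begin{assum}\label{As:sep}
The processes $x_1(\cdot),\dots,x_N(\cdot)$ are independent and centered, and $\gamma_2(\B,d)<\infty$. There is a countable set $\B^\circ\subset\B$ such that, almost surely, every $\beta$ is a limit of points $\beta_n\in\B^\circ$ with $X(\beta_n)\to X(\beta)$.
\end{assum}

\begin{assum}\label{As:level}
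There are nonrandom $T\times T$ matrices $\Sigma_i(\beta)\succeq0$ such that, for all $i$, $\beta$ and $y\in\R^T$,
\[
\|x_i(\beta)'y\|_{\psi_2}\le|y|_{i,\beta}:=\big(y'\Sigma_i(\beta)y\big)^{1/2}.
\]
\end{assum}

\begin{assum}\label{As:incr}
There is $K>0$ such that, for all $i$, $\beta_1,\beta_2$ and unit vectors $y$,
\[
\|(x_i(\beta_1)-x_i(\beta_2))'y\|_{\psi_2}\le Kd(\beta_1,\beta_2),\qquad
\big||y|_{i,\beta_1}-|y|_{i,\beta_2}\big|\le Kd(\beta_1,\beta_2).
\]
\end{assum}

The matrices $\Sigma_i(\beta)$ need not commute, and no stationarity or mixing is required. In the main examples, the second inequality in Assumption \ref{As:incr} follows from the first by the triangle inequality. If $\Sigma_i(\beta)=L^2\Cov(x_i(\beta))$ with $L\ge1$, it holds after replacing $K$ by $LK$. If the entries are independent, \eqref{E:sum} allows the choice $\Sigma_i(\beta)=C\diag\big(\|x_{it}(\beta)\|_{\psi_2}^2\big)_{t\le T}$, and it holds after replacing $K$ by $CK$.

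With $g$ a standard Gaussian vector in $\R^T$, define
\[
\Omega(\beta)=\E X(\beta)'X(\beta),\qquad
\Sigma(\beta)=\sum_i\Sigma_i(\beta),\qquad
\rho(\beta)=\E\max_i|g|_{i,\beta},\qquad
\sigma=\sup_{\beta,i}\|\Sigma_i(\beta)\|^{1/2}.
\]
Then $\Omega(\beta)\preceq\Sigma(\beta)$. Let $\sigma_j^*(\beta)$ be the $j$-th largest of the numbers $\|\Sigma_i(\beta)\|^{1/2}$. We have
\begin{equation}\label{E:rho}
c\max_i\sqrt{\tr\Sigma_i(\beta)}\le\rho(\beta)\le\max_i\sqrt{\tr\Sigma_i(\beta)}+C\max_j\sigma_j^*(\beta)\sqrt{\log(j+1)}.
\end{equation}
The lower bound is the equivalence of Gaussian moments. For the upper bound, call the last maximum $a$. By Gaussian concentration, the row ranked $j$-th has $|g|_{i,\beta}>\sqrt{\tr\Sigma_i(\beta)}+xa$ with probability at most $(j+1)^{-x^2/2}$. Sum over $j$ and integrate over $x\ge2$.

The diameter of $\B$ is at most $2\gamma_2(\B,d)$, so Assumption \ref{As:incr} and \eqref{E:rho} give
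\begin{equation}\label{E:sigma}
\sigma\le C\rho(\beta)+2K\gamma_2(\B,d)\quad\text{for every }\beta.
\end{equation}
We exclude the trivial case $\sigma=0$.

In the next three lemmas, $z\ge1$ is fixed, $\B$ is countable, and the problem is normalized so that
\begin{equation}\label{E:norm}
K=1,\qquad\sup_\beta\rho(\beta)+\gamma_2(\B,d)+\sigma\sqrt z\le c_0,
\end{equation}
where $c_0<1$ is a small absolute constant. By \eqref{E:rho} we may then assume that $\tr\Sigma_i(\beta)\le1$. The first lemma approximates a pair $(\beta,v)$ equally well for all rows.

\begin{lem}[Coarse approximation]\label{L:coarse}
There is a code on the pairs $(\beta,v)\in\B\times S^{T-1}$, of cost at most $C$, under which points $b_k\in\B$ and $p_k\in\R^T$ are known in round $k$ and satisfy
\[
d(\beta,b_k)\le2^{-k/2},\qquad\sum_{k\ge1}2^kd(\beta,b_k)^2\le5,\qquad\max_i|v-p_k|_{i,b_k}\le2^{-k/2}.
\]
\end{lem}
\begin{proof}
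The proof is in Appendix \ref{A:coarse}.
\end{proof}

The second lemma improves the approximation on average over the rows. The weights in the average may be disclosed gradually.

\begin{lem}[Refinement]\label{L:fine}
Consider a code whose rounds begin with those of Lemma \ref{L:coarse}; its index may have components besides $\beta$ and $v$. Let $w_{ik}\ge0$ be known in round $k$ and nondecreasing in $k$, with $\sum_iw_{ik}^2\le1$. By appending symbols to the rounds, at an additional cost of at most $C$, one can make vectors $v_k$ known in round $k$ so that the errors $e_{ik}=\|x_i(\beta)'v-x_i(b_k)'v_k\|_{\psi_2}$ satisfy
\[
e_{ik}\le3\cdot2^{-k/2},\qquad\sum_{k\ge1}2^k\sum_iw_{ik}^2e_{ik}^2\le C.
\]
\end{lem}
\begin{proof}
The proof is in Appendix \ref{A:fine}.
\end{proof}

We now apply Theorem \ref{T:chain} twice, once to a quadratic process and once to a linear remainder.

\begin{lem}\label{L:dev}
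With probability at least $1-e^{-z}$, for all $\beta\in\B$ and $v\in S^{T-1}$,
\[
\big||X(\beta)v|^2-v'\Omega(\beta)v\big|\le C\big(1+\sqrt{v'\Sigma(\beta)v}\big).
\]
\end{lem}

\begin{proof}
By continuity we may restrict $v$, and the unit vector $u\in\R^N$ below, to countable dense sets. Given $(\beta,v)$, write $f_i=x_i(\beta)'v$ and $h_i=|v|_{i,\beta}\le\sigma\le1$. We start from the code of Lemma \ref{L:coarse}.

\emph{Step 1: the size of each row.} Lemma \ref{L:coarse} and Assumption \ref{As:incr} give $\big||p_k|_{i,b_k}-h_i\big|\le2\cdot2^{-k/2}$. Let $k_i$ be the first round with $|p_k|_{i,b_k}>3\cdot2^{-k/2}$. If there is no such round, then $h_i=0$ and $f_i=0$ almost surely, and we omit the row from all sums. Otherwise, rounds $k_i$ and $k_i-1$ give
\begin{equation}\label{E:hi}
2^{-k_i/2}\le h_i\le8\cdot2^{-k_i/2},
\end{equation}
where the upper bound is trivial if $k_i=1$. Let $k_0$ be the least $k\ge1$ with $2^{-k}\le\sigma^2$. Then $k_i\ge k_0$ for all $i$, and $2^{1-k_0}z\le2$.

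\emph{Step 2: the total size.} Put
\[
H_k=\sum_{i:\,k_i\le k}2^{-k_i},\qquad\nu_k=\lceil\log_2(1+H_k)\rceil,\qquad q=\max_k\nu_k.
\]
By \eqref{E:hi},
\begin{equation}\label{E:q}
\sum_i2^{-k_i}\le2^q\le2\big(1+v'\Sigma(\beta)v\big).
\end{equation}
Append to round $k$ the symbol $\min(k,q-\nu_k)\in\{0,\dots,k\}$, at price $\log(k+1)$. This costs at most $C$, and it makes $q_k=\min(q,\nu_k+k)$ known in round $k$. Let $k_*$ be the first round in which this symbol is less than $k$. Then $k_*\le q+1$. We have $q_k=\nu_k+k$ for $k<k_*$ and $q_k=q$ for $k\ge k_*$.

Set $m_i=k_i+q$, so that $\sum_i2^{-m_i}\le1$. Since $m_i\ge k_*$, it is known in round $k$ whether $m_i\le k$, and if so, the value of $m_i$ is known too.

\emph{Step 3: the quadratic part.} Apply Lemma \ref{L:fine} with
\[
w_{ik}=2^{-m_i/2}\,\mathbf 1\{k\ge\max(k_i,k_*)\},
\]
and put $f_{ik}=x_i(b_k)'v_k$ and $F_i=f_{i,m_i}$. Then $F_i^2=\sum_kD_{ik}$, where
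\[
D_{ik}=\begin{cases}f_{ik}^2,&k=k_i,\\ f_{ik}^2-f_{i,k-1}^2,&k_i<k\le m_i,\\ 0,&\text{otherwise.}\end{cases}
\]
The $D_{ik}$ are known in round $k$ and independent over $i$. For $k\ge k_i$ we have $\|f_{ik}\|_{\psi_2}\le h_i+e_{ik}\le11\cdot2^{-k_i/2}$. Factoring the difference of squares gives
\begin{align}
\|D_{ik}\|_{\psi_1}&\le C2^{-k_i/2}(e_{ik}+e_{i,k-1})&&(k_i<k\le m_i),\label{E:D1}\\
\|D_{ik}\|_{\psi_1}&\le C2^{-(k_i+k)/2}\le C2^{q_k/2-k}&&(k_i\le k\le m_i).\label{E:D2}
\end{align}
The last inequality uses $k-k_i\le\min(q,k)\le q_k$.

Define $W_k=c_12^{-q_k/2}\sum_i(D_{ik}-\E D_{ik})$, which vanishes for $k<k_0$. If $c_1$ is a small absolute constant, \eqref{E:D2} permits the use of \eqref{E:mgf} with $p=1$, and so
\[
\Lambda_k(W_k)\le C2^{k-q_k}\sum_i\|D_{ik}\|_{\psi_1}^2.
\]
By \eqref{E:D2}, this is at most $C2^{-q_k}H_k$. It is therefore at most $C2^{-k}$ for $k<k_*$, and at most $C$ for $k=k_*$. For $k>k_*$ we use \eqref{E:D2} for the rows with $k_i=k$ and \eqref{E:D1} for the others, which yields
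\[
\Lambda_k(W_k)\le C\sum_{i:\,k_i=k}2^{-m_i}+C2^k\sum_i\big(w_{ik}^2e_{ik}^2+w_{i,k-1}^2e_{i,k-1}^2\big).
\]
Hence $\sum_k\Lambda_k(W_k)\le C$ by Lemma \ref{L:fine}. By Theorem \ref{T:chain} and $q_k\le q$, with probability at least $1-e^{-z}/2$ the vector $F=(F_i)$ satisfies
\begin{equation}\label{E:F}
\big||F|^2-\E|F|^2\big|\le C2^{q/2}\quad\text{for all }(\beta,v).
\end{equation}

\emph{Step 4: the remainder.} Let $G_i=f_i-F_i$, so that $\|G_i\|_{\psi_2}\le3\cdot2^{-m_i/2}$. We extend the code of Step 3 to triples $(\beta,v,u)$ with $|u|=1$. Put $u_{ik}=0$ for $k<m_i$. For $k\ge m_i$, let $u_{ik}$ be $u_i$ rounded toward zero to a multiple of $2^{m_i/2-k}$. To make $u_{ik}$ known, it suffices to send one integer with square at most $2^{m_i}u_i^2$ in round $m_i$, and one integer from $\{-1,0,1\}$ in each later round. The cost is at most $C\sum_i(2^{-m_i}+u_i^2)\le C$.

The weights $|u_{ik}|$ are nondecreasing in $k$, and $\sum_iu_{ik}^2\le1$. A second application of Lemma \ref{L:fine}, with these weights, gives vectors $\tilde v_k$ and errors $\tilde e_{ik}$. The centered variable
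\[
Y_k=\sum_{i:\,m_i\le k}u_{ik}\big(x_i(b_k)'\tilde v_k-F_i\big)
\]
is known in round $k$ and vanishes for $0\le k<k_0$. We have
\[
u'G-Y_k=\sum_i\Big[(u_i-u_{ik})G_i+u_{ik}\big(f_i-x_i(b_k)'\tilde v_k\big)\Big],
\]
where the second term is absent for $k=0$. The summands are independent and centered, so \eqref{E:sum} gives
\begin{align*}
\sum_{k\ge0}2^k\|u'G-Y_k\|_{\psi_2}^2
&\le C\sum_i\sum_{k\ge0}2^{k-m_i}(u_i-u_{ik})^2+C\sum_{k\ge1}2^k\sum_iu_{ik}^2\tilde e_{ik}^2\\
&\le C\sum_i\big(u_i^2+2^{1-m_i}\big)+C\le C.
\end{align*}
Thus $Y_k\to u'G$ almost surely, and $\sum_k\Lambda_k(Y_k-Y_{k-1})\le C$ by \eqref{E:mgf} with $p=2$. Apply Theorem \ref{T:chain} to these increments and take the supremum over $u$. With probability at least $1-e^{-z}/2$,
\begin{equation}\label{E:G}
|G|\le C\quad\text{for all }(\beta,v).
\end{equation}

\emph{Step 5: conclusion.} We have $\E|F|^2\le C2^q$, $\E|G|^2\le9$, and
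\[
\big||f|^2-|F|^2\big|\le2|F||G|+|G|^2.
\]
The right side has expectation at most $C2^{q/2}$, by the Cauchy--Schwarz inequality. It is also at most $C2^{q/2}$ whenever \eqref{E:F} and \eqref{E:G} hold. On that event, therefore, $\big||f|^2-\E|f|^2\big|\le C2^{q/2}$. Now use \eqref{E:q}.
\end{proof}

It remains to remove the normalization and to replace $\sup_\beta\rho(\beta)$ by $\rho(\beta)$. This gives our main result. We set $s_l(X)=0$ for $l>N$.

\begin{theorem}\label{T:main}
Let Assumptions \ref{As:sep}--\ref{As:incr} hold. For $z\ge1$, put
\[
r_z(\beta)=\rho(\beta)+K\gamma_2(\B,d)+\sigma\sqrt z.
\]
With probability at least $1-e^{-z}$, the following hold simultaneously for all $\beta\in\B$.
\begin{itemize}
\item[(a)] For every unit vector $v$,
\[
\big||X(\beta)v|^2-v'\Omega(\beta)v\big|\le C\Big(r_z(\beta)\sqrt{v'\Sigma(\beta)v}+r_z(\beta)^2\Big).
\]
\item[(b)] $\|X(\beta)\|\le\|\Sigma(\beta)\|^{1/2}+Cr_z(\beta)$.
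\item[(c)] If $\Sigma(\beta)\preceq L^2\Omega(\beta)$ with $L\ge1$, then
\[
\max_{l\le T}\big|s_l(X(\beta))-s_l(\Omega(\beta))^{1/2}\big|\le CLr_z(\beta).
\]
\end{itemize}
In particular,
\begin{equation}\label{E:main}
\E\sup_{\beta\in\B}\|X(\beta)\|\le\sup_{\beta\in\B}\Big(\|\Sigma(\beta)\|^{1/2}+C\rho(\beta)\Big)+CK\gamma_2(\B,d).
\end{equation}
\end{theorem}

\begin{proof}
Let $r=K\gamma_2(\B,d)+\sigma\sqrt z$ and $\B^{(j)}=\{\beta\in\B^\circ:\rho(\beta)\le2^jr\}$ for $j\ge1$. If $\B^{(j)}$ is nonempty, then
\[
\sup_{\beta\in\B^{(j)}}\rho(\beta)+K\gamma_2(\B^{(j)},d)+\sigma\sqrt{z+j}\le R_j:=3\cdot2^jr.
\]
Apply Lemma \ref{L:dev} on $\B^{(j)}$ to the matrix $(c_0/R_j)X$, with the metric $(c_0K/R_j)d$ and with $z+j$ in place of $z$. This proves (a) on $\B^{(j)}$ with $R_j$ in place of $r_z(\beta)$. The total probability of failure is at most $\sum_je^{-z-j}\le e^{-z}$. For $\beta\in\B^\circ$, the least $j$ with $\beta\in\B^{(j)}$ satisfies $R_j\le6r_z(\beta)$, so (a) holds on $\B^\circ$. Assumption \ref{As:incr} makes $\Omega$, $\Sigma$ and $\rho$ continuous, and (a) extends to $\B$ by Assumption \ref{As:sep}.

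Part (b) follows from (a) and $\Omega(\beta)\preceq\Sigma(\beta)$. Integrating the tail and using \eqref{E:sigma} gives \eqref{E:main}.

For (c), let $x=|X(\beta)v|$ and $\omega=|\Omega(\beta)^{1/2}v|$. By (a), $|x^2-\omega^2|\le Cr_z(\beta)(L\omega+r_z(\beta))$. If $r_z(\beta)\le L\omega$, use $|x-\omega|\le|x^2-\omega^2|/\omega$. Otherwise use $|x-\omega|\le|x^2-\omega^2|^{1/2}$. In both cases $|x-\omega|\le CLr_z(\beta)$, and the Courant--Fischer formula gives (c).
\end{proof}

We first specialize the theorem to the model of \citet{FM},
\begin{equation}\label{E:MA}
x_{it}(\beta)=\sum_{\tau\ge0}\psi_{i\tau}(\beta)\varepsilon_{i,t-\tau}(\beta).
\end{equation}
The innovations $\varepsilon_{it}(\cdot)$ are independent centered sub-Gaussian processes with $\|\varepsilon_{it}(\beta_1)-\varepsilon_{it}(\beta_2)\|_{\psi_2}\le K_2d(\beta_1,\beta_2)$. The $N\times T$ matrices $\Xi_\tau(\beta)=(\varepsilon_{i,t-\tau}(\beta))$ are taken to be separable, as in Assumption \ref{As:sep}. For a nonnegative matrix $S=(s_{it})$, let $s_j^*$ be the $j$-th largest of its row maxima, and put
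\[
\Gamma(S)=\max_t\Big(\sum_is_{it}^2\Big)^{1/2}+\max_i\Big(\sum_ts_{it}^2\Big)^{1/2}+\max_js_j^*\sqrt{\log(j+1)}.
\]

\begin{cor}\label{C:MA}
In model \eqref{E:MA}, suppose that $|\psi_{i\tau}(\beta)|\le\theta_\tau$, and let $S_\tau(\beta)$ be the matrix of $\psi_2$ norms of the entries of $\Xi_\tau(\beta)$. Then
\[
\E\sup_\beta\|X(\beta)\|\le C\sum_{\tau\ge0}\theta_\tau\Big(\sup_\beta\Gamma(S_\tau(\beta))+K_2\gamma_2(\B,d)\Big).
\]
\end{cor}
\begin{proof}
Since $X(\beta)=\sum_\tau\diag(\psi_{i\tau}(\beta))_{i\le N}\,\Xi_\tau(\beta)$, we have $\|X(\beta)\|\le\sum_\tau\theta_\tau\|\Xi_\tau(\beta)\|$; this reduction is from \citet{FM}. Each $\Xi_\tau$ satisfies our assumptions with $K=CK_2$ and with the diagonal matrices described after Assumption \ref{As:incr}. Apply \eqref{E:main} and \eqref{E:rho}.
\end{proof}

If every innovation has $\psi_2$ norm at most $K_1$, then $\Gamma(S_\tau(\beta))\le3K_1\sqrt{\max(N,T)}$. This recovers \eqref{E:FM}, whose constant includes the factor $\sum_\tau\theta_\tau$. Suppose in addition that each row and column of $S_\tau(\beta)$ has at most $m$ nonzero entries, in positions that may move with $\beta$. Then $\sqrt{\max(N,T)}$ improves to $\sqrt m+\sqrt{\log(N+1)}$.

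For Gaussian rows, the first term in \eqref{E:main} has the right order in every model.

\begin{cor}\label{C:gauss}
Let $X(\cdot)$ be a Gaussian process that satisfies Assumption \ref{As:sep}, and suppose that $\max_i\|\Cov(x_i(\beta_1)-x_i(\beta_2))\|^{1/2}\le d(\beta_1,\beta_2)$. Then \eqref{E:gauss} holds. With probability at least $0.99$, \eqref{E:intro_sv} holds for all $\beta$ and $l$.
\end{cor}
\begin{proof}
Take $K=L=\sqrt{8/3}$ and $\Sigma_i(\beta)=L^2\Cov(x_i(\beta))$. By the equivalence of Gaussian moments, $\E\|X(\beta)\|\ge c\|\Sigma(\beta)\|^{1/2}$ and $\E|x_i(\beta)|\ge c\sqrt{\tr\Sigma_i(\beta)}$. Projecting each row on a top eigenvector of its covariance gives independent Gaussian variables, $j$ of which have standard deviation at least $\sigma_j^*(\beta)/L$. Hence $\E\max_i|x_i(\beta)|\ge c\sigma_j^*(\beta)\sqrt{\log(j+1)}$ for every $j$. By \eqref{E:rho},
\[
\rho(\beta)\le C\,\E\max_i|x_i(\beta)|\le C\,\E\|X(\beta)\|.
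\]
Now use \eqref{E:main} for the first claim, and Theorem \ref{T:main}(c) with $z=5$ and \eqref{E:sigma} for the second.
\end{proof}

\noindent{\bf Remarks}
\begin{itemize}
\item[(i)] The term $\sup_\beta\E\|X(\beta)\|$ is always a lower bound for the left side of \eqref{E:gauss}. Suppose that, for some fixed unit vectors $u$ and $v$, the $L^2$ metric of $u'X(\cdot)v$ is comparable to $d$. Then the majorizing measure theorem shows that $\gamma_2(\B,d)$ is a lower bound as well, up to a constant, so the two sides of \eqref{E:gauss} have the same order. We do not claim such a lower bound without this condition.

\item[(ii)] The moving average need not be absolutely summable. In \eqref{E:MA}, let $K_1=K_2=1$ and let the coefficients be free of $\beta$. Suppose that $m$ rows have long memory, with $|\psi_{i\tau}|\le(1+\tau)^{\delta-1}$ and $0<\delta<1/2$, while the others have $\sum_\tau|\psi_{i\tau}|\le1$. By \eqref{E:sum} we may take $(\Sigma_i)_{st}=C\sum_\tau\psi_{i\tau}\psi_{i,\tau+|s-t|}$.

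In the long memory rows these entries are at most $C_\delta(1+|s-t|)^{2\delta-1}$ in absolute value, so $\tr\Sigma_i\le C_\delta T$ and $\|\Sigma_i\|\le C_\delta T^{2\delta}$. In the other rows $\|\Sigma_i\|\le C$. Assumption \ref{As:incr} holds with $K=C_\delta T^\delta$, and \eqref{E:main} and \eqref{E:rho} give
\[
\E\sup_\beta\|X(\beta)\|\le C_\delta\Big(\sqrt{\max(N,T)}+T^\delta\big(\sqrt m+\gamma_2(\B,d)\big)\Big).
\]

\item[(iii)] Independence of the rows cannot simply be dropped. For every integer $M\ge2$, Appendix \ref{A:counter} constructs a centered Gaussian matrix process with $\|u'(X(\beta_1)-X(\beta_2))v\|_{L^2}\le d(\beta_1,\beta_2)$ for all unit $u,v$, such that
\[
\sup_\beta\E\|X(\beta)\|+\gamma_2(\B,d)\le C,\qquad\E\sup_\beta\|X(\beta)\|\ge cM.
\]

\item[(iv)] Two known results arise as extreme cases. For $N=1$ and $x_1(\beta)=A_\beta\xi$, with $d$ the operator norm distance between the matrices $A_\beta$, \eqref{E:main} becomes the bound of \citet{KMR} on $\E\sup_\beta|A_\beta\xi|$ by the largest Frobenius norm and $\gamma_2(\B,d)$. For a single $\beta$ and iid rows, $\rho\le\sqrt{\tr\Sigma_1}$, and part (a) gives the upper bound of \citet{KL} in Euclidean space.
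\end{itemize}

\section{Applications}\label{S:app}

Write $\kappa_z(\beta)=\|\Sigma(\beta)\|^{1/2}+Cr_z(\beta)$ for the bound in Theorem \ref{T:main}(b).

\subsection{Operator norm minimizing estimator}

Let $\varepsilon(\beta)$ be an $N\times T$ matrix of moment functions with mean $\mu(\beta)$, where $\mu(\beta_0)=0$. \citet{FM} proposed estimating $\beta_0$ by a minimizer $\hat\beta$ of $\|\varepsilon(\beta)\|$, and proved consistency. Suppose that $X=\varepsilon-\mu$ satisfies Assumptions \ref{As:sep}--\ref{As:incr} and that $\|\mu(\beta)\|\ge a_{NT}\,d(\beta,\beta_0)$ for some $a_{NT}>0$. Since
\[
\|\mu(\hat\beta)\|\le\|\varepsilon(\hat\beta)\|+\|X(\hat\beta)\|\le\|X(\beta_0)\|+\|X(\hat\beta)\|,
\]
with probability at least $1-e^{-z}$ we have
\[
d(\hat\beta,\beta_0)\le\frac{2\sup_\beta\kappa_z(\beta)}{a_{NT}}.
\]
For example, consider a sparsely observed panel with independent entries and bounded $K_1$, $K_2$ and $\gamma_2(\B,d)$. If each row and column contains at most $m$ observations, consistency holds as soon as $a_{NT}/\sqrt{m+\log N}\to\infty$. The same argument based on \eqref{E:FM} requires $a_{NT}/\sqrt{\max(N,T)}\to\infty$.

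\subsection{Estimator of the number of factors with functional data}

Let $Y(\beta)=\lambda(\beta)f(\beta)'+X(\beta)$, where $\lambda(\beta)f(\beta)'$ has rank $R(\beta)$ and the noise $X$ satisfies Assumptions \ref{As:sep}--\ref{As:incr}. \citet{FM} estimate $\max_\beta R(\beta)$ when the relevant singular value has order $\sqrt{NT}$. Theorem \ref{T:main} allows a threshold that varies with $\beta$. Given any function $\kappa\ge\kappa_z$, define
\[
\hat R(\beta)=\#\{l:s_l(Y(\beta))>\kappa(\beta)\}.
\]
On the event of the theorem, Weyl's inequality gives $|s_l(Y(\beta))-s_l(\lambda(\beta)f(\beta)')|\le\kappa(\beta)$ for all $l$ and $\beta$. Hence, with probability at least $1-e^{-z}$, we have $\hat R(\beta)\le R(\beta)$ for all $\beta$, with equality wherever
\[
s_{R(\beta)}\big(\lambda(\beta)f(\beta)'\big)>2\kappa(\beta).
\]
Given an upper bound on the noise level, the whole rank function can thus be recovered, and the factors may be weak.

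\section{Conclusion}\label{S:concl}

For a matrix with independent sub-Gaussian rows, uniformity over a parameter adds only a multiple of $\gamma_2(\B,d)$ to a dimension-free pointwise bound on the operator norm. This holds even when the covariance matrices of the rows change with the parameter, and for Gaussian rows the pointwise term has the exact order. The same argument controls all singular values, and it extends the estimators of \citet{FM} to heterogeneous and strongly serially dependent noise.

\appendix

\section{Proof of Theorem \ref{T:chain}}\label{A:chain}

Let $\mathcal M_k$ be the countable set of strings that occur as rounds $1,\dots,k$ for some $\alpha$. For $m\in\mathcal M_k$, let $\ell(m)$ be its total price and $W_{k,m}$ the associated random variable. No string in $\mathcal M_k$ is a proper prefix of another. Draw symbols successively, each letter $a$ with probability $e^{-\ell(a)}$, and stop with the remaining probability. The strings of $\mathcal M_k$ then correspond to disjoint events, so $\sum_{m\in\mathcal M_k}e^{-\ell(m)}\le1$.

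Since $e^{|x|}\le2\cosh x$, Markov's inequality shows that
\[
|W_{k,m}|\le\Lambda_k(W_{k,m})+2^{-k}\big(\ell(m)+2k+z\big)
\]
fails with probability at most $2e^{-\ell(m)-2k-z}$. The sum of these probabilities over $m$ and $k$ is less than $e^{-z}/2$. On the complementary event, add the inequalities along the string of $\alpha$. The claim follows from $\sum_k2^{-k}\sum_{j\le k}\ell_j(\alpha)=2\cost(\alpha)$ and $\sum_k2k2^{-k}=4$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{L:coarse}}\label{A:coarse}

\emph{Approximating $\beta$.} By \eqref{E:norm}, there is an admissible sequence such that $\delta_n=d(\beta,\B_n)$ satisfies $\sum_n2^{n/2}\delta_n\le1$ for every $\beta$. Let $n(k)$ be the least $n\ge0$ with $\delta_n\le2^{n/2-k}$; it exists because $n=k$ qualifies. Let $b_k$ be a point of $\B_{n(k)}$ nearest to $\beta$. Round $k$ begins with the symbol $(n(k),b_k)$, at price $2^{n(k)+1}$. These prices are allowed, since $\sum_n2^{2^n}e^{-2^{n+1}}\le1$.

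If $n(k)=n\ge1$, then $2^{-k}<2^{-(n-1)/2}\delta_{n-1}$. Summing a geometric series for each $n$ gives
\[
\sum_{k\ge1}2^{n(k)-k}\le1+4\sum_{n\ge1}2^{(n-1)/2}\delta_{n-1}\le5.
\]
So these symbols cost at most $10$, and $\sum_k2^kd(\beta,b_k)^2\le5$. Multiplying $\delta_{n(k)}\le2^{n(k)/2-k}$ by $\delta_{n(k)}\le2^{-n(k)/2}$ gives $d(\beta,b_k)^2\le2^{-k}$.

\emph{A dictionary for each parameter value.} Put $L_j=\log(j+1)$. For each $b\in\B$ there are vectors $a_j(b)$, $j\ge1$, such that
\begin{equation}\label{E:dict}
L_j|a_j(b)|^2\le1,\qquad\max_i|y|_{i,b}\le\sup_j|a_j(b)'y|\quad\text{for all }y.
\end{equation}
This is the convex hull form of the majorizing measure theorem \citep{Talagrand}, and we recall its derivation.

Let $S=\bigcup_i\{\Sigma_i(b)^{1/2}x:|x|\le1\}$. Then $\max_i|y|_{i,b}=\max_{s\in S}s'y$. Both $\gamma_2(S,|\cdot|)$ and $\max_{s\in S}|s|$ are at most $C\rho(b)$. Hence $S$ has an admissible sequence whose nearest point maps $\pi_n$, with $\pi_{-1}=0$, satisfy $\pi_ns\to s$ and
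\[
\sum_{n\ge0}2^{n/2}|\pi_ns-\pi_{n-1}s|\le C_1\rho(b)\quad\text{for all }s\in S.
\]
At level $n$, the nonzero differences have at most $2^{2^{n+1}}$ unit directions $e$. List the vectors $C_1\rho(b)2^{-n/2}e$ in increasing order of $n$, padding with zeros if the list is finite. Each $s\in S$ is a combination of these vectors with nonnegative coefficients of sum at most one. This gives the second inequality in \eqref{E:dict}. A vector of level $n$ has a position $j$ with $L_j\le C2^n$, which gives the first inequality if $c_0$ is small enough.

\emph{Approximating $v$.} Start with $p=0$, and carry $p$ over from each round to the next. In round $k$, repeat the following step as long as $\max_i|v-p|_{i,b_k}>2^{-k/2}$. By \eqref{E:dict}, there are $j$ and a sign $\epsilon$ with $\epsilon\,a_j(b_k)'(v-p)>2^{-k/2}$. Send $(j,\epsilon)$ at price $4L_j$, and replace $p$ by
\[
p+\epsilon\,2^{-k/2}L_j\,a_j(b_k).
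\]
This decreases $|v-p|^2$ by at least
\[
2\cdot2^{-k}L_j-2^{-k}L_j^2|a_j(b_k)|^2\ge2^{-k}L_j,
\]
so the repetition ends after finitely many steps. Then send a stop symbol at price $\log2$, and set $p_k=p$. These prices are allowed, since $\frac12+2\sum_j(j+1)^{-4}\le1$.

The quantity $|v-p|^2$ starts at $1$ and is unaffected by a change of dictionary between rounds. Thus the sum of $2^{-k}L_j$ over all steps of all rounds is at most $1$, and these symbols cost at most $4+\log2$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{L:fine}}\label{A:fine}

Put $\eta_k=2^kd(\beta,b_k)^2$, so that $\eta_k\le1$ and $\sum_k\eta_k\le5$. Define
\[
M_k=2^k\sum_iw_{ik}^2\Sigma_i(\beta),\qquad\hat M_k=2^k\sum_iw_{ik}^2\Sigma_i(b_k).
\]
The code will use $\hat M_k$, which is known in round $k$, and its cost will be bounded in terms of $M_k$. Assumption \ref{As:incr} and the monotonicity of the weights give
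\begin{equation}\label{E:compare}
\hat M_k\preceq2M_k+2\eta_kI,\qquad M_k\preceq2\hat M_k+2\eta_kI,\qquad M_{k+1}\succeq2M_k.
\end{equation}

\emph{The code.} Choose an orthonormal eigenbasis of $\hat M_k$ by a fixed rule. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues, and let $\xi_j$ be the coordinates of $v$ in this basis. For each $j$ with $\mu_j>4$, send the integer $n_j$ obtained by rounding $(2^k\mu_j)^{1/2}\xi_j$ toward zero. Its price is
\[
2\log(2+n_j^2)\le2\log\big(\mu_j^2(1+2^k\xi_j^2/\mu_j)\big)\le4\log\mu_j+2^{k+1}\xi_j^2/\mu_j.
\]
Let $y_k$ have coordinates $(2^k\mu_j)^{-1/2}n_j$ for these $j$, and zero otherwise. Then
\[
(v-y_k)'\hat M_k(v-y_k)\le\sum_{\mu_j\le4}\mu_j\xi_j^2+2^{-k}\#\{j:\mu_j>4\}.
\]
Let $\chi(x)=\min(x,1/x)$, with $\chi(0)=0$. Both this error and $2^{-k}$ times the total price of the new symbols are at most $CE_k$, where
\begin{equation}\label{E:Ek}
E_k=2^{-k}\sum_{\mu_j>4}\log\mu_j+v'\chi(\hat M_k)v.
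\end{equation}

By a fixed rule, let $v_k$ minimize $(y-y_k)'\hat M_k(y-y_k)$ over the compact set
\[
\big\{y:|y|\le1,\ \max_i|y-p_k|_{i,b_k}\le2^{-k/2}\big\}.
\]
This set is known in round $k$ and contains $v$. Therefore $|v-v_k|_{i,b_k}\le2\cdot2^{-k/2}$, and
\[
(v-v_k)'\hat M_k(v-v_k)\le4(v-y_k)'\hat M_k(v-y_k).
\]
Since $e_{ik}\le d(\beta,b_k)+|v-v_k|_{i,b_k}$, we obtain $e_{ik}\le3\cdot2^{-k/2}$ and $2^k\sum_iw_{ik}^2e_{ik}^2\le2\eta_k+CE_k$. It remains to prove that $\sum_kE_k\le C$.

\emph{The first term of \eqref{E:Ek}.} Let $A=\sum_i(\lim_kw_{ik})^2\Sigma_i(\beta)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Then $\tr A\le1$ and $\hat M_k\preceq2^{k+1}A+2I$, so $\mu_j\le2^{k+1}\lambda_j+2$. If $\mu_j>4$, it follows that $2^k\lambda_j>1$ and $\mu_j\le2^{k+2}\lambda_j$. The sum over $k$ of the first term is therefore at most
\[
\sum_j\ \sum_{k:\,2^k\lambda_j>1}2^{-k}\log(2^{k+2}\lambda_j)\le C\sum_j\lambda_j\le C.
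\]

\emph{The second term of \eqref{E:Ek}.} We have $\chi(x)\le x$ and $\chi(x)\le2/(1+x)$. Also, $I+M_k\preceq3(I+\hat M_k)$ by \eqref{E:compare}. Since inversion reverses the order of positive definite matrices,
\[
\chi(\hat M_k)\preceq2M_k+2\eta_kI,\qquad\chi(\hat M_k)\preceq6(I+M_k)^{-1}.
\]
Write $v=v_-+v_+$, where $v_-$ is the projection of $v$ on the eigenspaces of $M_k$ with eigenvalues at most $1$. Apply the first bound to $v_-$ and the second to $v_+$. This gives
\[
v'\chi(\hat M_k)v\le4v_-'M_kv_-+4\eta_k+12v_+'(I+M_k)^{-1}v_+\le12\,v'\chi(M_k)v+4\eta_k.
\]
Finally, $\chi(x)\le6\big[(1+x)^{-1}-(1+2x)^{-1}\big]$ for $x\ge0$. Together with $M_{k+1}\succeq2M_k$, this yields
\[
\chi(M_k)\preceq6\big[(I+M_k)^{-1}-(I+M_{k+1})^{-1}\big].
\]
The right side telescopes, so $\sum_kv'\chi(M_k)v\le6$ and $\sum_kE_k\le C$. \hfill$\blacksquare$

\section{The example of Remark (iii)}\label{A:counter}

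Let $\B=\prod_{k=1}^M\{1,\dots,2^{M^{2k}}\}$. For $k\le M$ and $j\le2^{M^{2k}}$, let $\xi_{k,j}\sim N(0,M^{-2k})$ be independent. For $\alpha,\beta\in\B$, let $m(\alpha,\beta)$ be the first coordinate at which they differ, with $m(\beta,\beta)=M$. Let $X(\beta)$ be the diagonal matrix with entries
\[
x_\alpha(\beta)=\sum_{k\le m(\alpha,\beta)}\xi_{k,\alpha_k},\qquad\alpha\in\B.
\]
Taking $\alpha=\beta$ shows that $\E\sup_\beta\|X(\beta)\|\ge\sum_k\E\max_j\xi_{k,j}\ge cM$.

For fixed $\beta$, we have $\|X(\beta)\|\le\sum_k|\xi_{k,\beta_k}|+\max_{k,j}|\xi_{k,j}|$. The first term has mean at most $1$. The second exceeds $x$ with probability at most $2\sum_k\exp\big(M^{2k}(\log2-x^2/2)\big)$. Hence $\E\|X(\beta)\|\le C$.

For $\beta\ne\tilde\beta$, put $m=m(\beta,\tilde\beta)$ and $d(\beta,\tilde\beta)=2M^{-m-1}$. This defines an ultrametric. For each $\alpha$, the numbers $m(\alpha,\beta)$ and $m(\alpha,\tilde\beta)$ are either equal or both at least $m$. So $x_\alpha(\beta)-x_\alpha(\tilde\beta)$ involves only levels $k>m$, and its $L^2$ norm is at most $d(\beta,\tilde\beta)$. The same bound holds for $u'(X(\beta)-X(\tilde\beta))v$, because $\sum_\alpha|u_\alpha v_\alpha|\le1$.

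Fixing the first $m$ coordinates partitions $\B$ into at most $2^{2M^{2m}}$ sets of diameter at most $2M^{-m-2}$, and these are single points when $m=M$. Dudley's integral therefore gives
\[
\gamma_2(\B,d)\le C\sum_{m=1}^MM^{-m-1}M^m=C.\qquad\blacksquare
\]

\end{document}
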